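\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools}

\numberwithin{equation}{section}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Majorization and entropy concavity for fGn]{Majorization of the spectrum and concavity of the entropy of fractional Gaussian noise in the Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n\ge2$ consecutive values of fractional Gaussian noise with unit variance and Hurst index $H$. We prove that the spectra of their covariance matrices are ordered by majorization on each side of $H=1/2$: for every $m<n$, the sum of the $m$ smallest eigenvalues strictly increases on $[0,1/2]$ and strictly decreases on $[1/2,1]$. Thus every Schur-concave function of the spectrum is unimodal in $H$. This covers the Shannon entropy, as conjectured by Malyarenko, Mishura, Ralchenko and Shklyar, the entropy under additive white noise, the von Neumann and R\'enyi entropies of the spectrum, and the rate-distortion function. Channel capacity has the opposite monotonicity. The ordering can fail for unequally spaced observations. We also prove that the Shannon entropy is strictly concave in $H$ on the whole interval $(0,1)$, and that the entropy rate is concave. On $(0,1/2]$ the entropy is concave for arbitrary observation times.
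\end{abstract}

\subjclass{60G22, 60G15, 94A17, 15A42, 15B05}

\keywords{Fractional Gaussian noise, Hurst index, entropy, entropy functionals, entropy rate, majorization, Toeplitz matrix}

\maketitle

\section{Introduction}

The Shannon entropy of an $n$-dimensional Gaussian vector depends only on the eigenvalues $\lambda_1,\dots,\lambda_n$ of its covariance matrix. It equals
\[
\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\sum_{i=1}^n\log\lambda_i,
\]
see \cite[Theorem 8.4.1]{CT}. The same eigenvalues determine many other measures of randomness. Examples are the number of bits needed to encode the vector with given accuracy, the error of its recovery from noisy data, and the share of variance carried by its leading principal components. In general, these measures need not agree on which of two vectors is more random.

We study them for fractional Gaussian noise with Hurst index $H\in(0,1)$. This noise is white for $H=1/2$, and one expects it to become steadily less random as $H$ moves away from $1/2$. Malyarenko, Mishura, Ralchenko and Shklyar \cite{MMRS} conjectured that, in every dimension $n$, the Shannon entropy increases on $(0,1/2]$ and decreases on $[1/2,1)$. They proved this for $n=2,3$ and checked it numerically for larger $n$. They also constructed two alternative entropy functionals from the entries of the covariance matrix, designed to have the same behavior. Feutrill and Roughan \cite{FR} had studied the entropy rate as a function of $H$, partly numerically. Computations of the spectrum for various $H$ appear in \cite{JSJ}, and further properties of the covariance matrix are discussed in \cite{MRS}.

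The approach of \cite{MMRS} raises a question that goes beyond the determinant: which entropy functionals of fractional Gaussian noise rise and fall in this way? Our main result, Theorem~\ref{th:major}, shows that all Schur-concave functions of the spectrum do. Namely, if $H'$ lies between $H$ and $1/2$, then the spectrum at $H'$ is majorized by the spectrum at $H$, in every dimension. So on each side of $1/2$ all the measures listed above agree. The equal spacing of the observations matters here: the statement already fails for three normalized increments of unequal lengths (Remark~\ref{rem:irregular}).

Our second result, Theorem~\ref{th:concave}, joins the two sides of $1/2$. It states that the Shannon entropy is a strictly concave function of $H\in(0,1)$ for every $n\ge2$. Either theorem implies the conjecture of \cite{MMRS}. We are not aware of an earlier proof of the majorization or of the concavity.

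Majorization is a standard way to compare the strength of correlations, see \cite{MOA,JB}. For $H>1/2$ we obtain it from the principle of Bapat and Sunder \cite{BS} that entrywise multiplication by a correlation matrix flattens the spectrum. For $H<1/2$ this principle does not apply, because the covariances at lags $k\ge2$ vanish at both ends of $[0,1/2]$, so their absolute values are not monotone in $H$. Instead, we make a long step along the tangent to the curve of covariance matrices, three quarters of the way to $H=1/2$. The resulting matrix has a much flatter spectrum, and rough eigenvalue bounds, in the spirit of the Li--Yau inequality \cite{LY}, suffice to compare it with the original one. Concavity of eigenvalue sums then transfers the comparison to small steps.

Section~\ref{sec:2} contains the majorization theorem. In Section~\ref{sec:3} we prove the concavity of the entropy and of the entropy rate. Section~\ref{sec:4} applies majorization to entropy functionals and their rates. The Appendix contains the facts about Toeplitz matrices used in the proofs.

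\section{Spectrum of fractional Gaussian noise as a function of $H$}
\label{sec:2}

\subsection{Fractional Gaussian noise and majorization}

Let $B^H$ be a fractional Brownian motion, that is, a centered Gaussian process with $B^H_0=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. Fractional Gaussian noise is the stationary sequence $G^H_k=B^H_k-B^H_{k-1}$. Throughout the paper we put $\alpha=2H$, and a dot denotes differentiation in $\alpha$. The covariance matrix of $(G^H_1,\dots,G^H_n)$ is $\Sigma=\Sigma_n(H)=(\rho_{|i-j|})_{i,j=1}^n$, where
\begin{equation}\label{eq:rho}
\rho_0=1,\qquad \rho_k=\tfrac12\bigl((k+1)^\alpha-2k^\alpha+(k-1)^\alpha\bigr),\quad k\ge1 .
\end{equation}
It is positive definite for $H\in(0,1)$, and we extend it to $H=0$ and $H=1$ by continuity, see \cite{MMRS}. Note that $\tr\Sigma=n$ and $\Sigma_n(\frac12)=I$.

For a real symmetric $n\times n$ matrix $A$, let $\lambda(A)$ be the vector of its eigenvalues $\lambda_1\le\dots\le\lambda_n$, and put $S_m(A)=\lambda_1+\dots+\lambda_m$. Ky Fan's principle \cite[Chapter 20]{MOA} states that
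\begin{equation}\label{eq:kyfan}
S_m(A)=\min\{\tr(\Pi A):\ \Pi\text{ is an orthogonal projection of rank }m\}.
\end{equation}
Hence $S_m$ is concave, Lipschitz continuous, and invariant under orthogonal conjugation. One says that $\lambda(A')$ is \emph{majorized} by $\lambda(A)$, written $\lambda(A')\prec\lambda(A)$, if $\tr A'=\tr A$ and $S_m(A')\ge S_m(A)$ for all $m<n$. Equivalently, $\lambda(A')$ is a convex combination of permutations of $\lambda(A)$, see \cite[Chapter 2]{MOA}.

\begin{theorem}[Majorization of the spectrum]\label{th:major}
Let $1\le m<n$. The function $H\mapsto S_m(\Sigma_n(H))$ strictly increases on $[0,\frac12]$ and strictly decreases on $[\frac12,1]$. Consequently,
\[
\lambda(\Sigma_n(H'))\prec\lambda(\Sigma_n(H))
\quad\text{if}\quad 0\le H\le H'\le\tfrac12\quad\text{or}\quad \tfrac12\le H'\le H\le1 .
\]
\end{theorem}

The proof occupies the rest of this section. We write
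\[
\ell=\log2,\qquad q=\log_23,\qquad \Lambda(u)=1-|u| .
\]
All numerical estimates in the paper follow from $0.6931<\ell<0.6932$ and $1.0986<\log3<1.0987$. In particular, $1.584<q<1.586$. We shall also use the identity
\begin{equation}\label{eq:second}
f(k+1)-2f(k)+f(k-1)=\int_{-1}^1\Lambda(u)f''(k+u)\,du .
\end{equation}

\subsection{Case $H<1/2$}

Fix $\alpha\in(0,1)$ and put
\[
p=1-\alpha,\qquad s=\tfrac34p,\qquad T=\Sigma+s\dot\Sigma .
\]
Let $V(t)=t^\alpha(1+s\log t)$ for $t>0$, and $V(0)=0$. By \eqref{eq:rho}, the matrix $T$ has unit diagonal and off-diagonal entries $-w_{|i-j|}$, where
\[
w_k=-\tfrac12\bigl(V(k+1)-2V(k)+V(k-1)\bigr),\quad k\ge1 .
\]
Differentiation in $t$ gives
\begin{equation}\label{eq:VW}
\begin{aligned}
V'(t)&=t^{-p}\Bigl(1-\frac p4+\alpha s\log t\Bigr),\\
W(t)\coloneqq-V''(t)&=p\,t^{-1-p}\Bigl(\frac{1+2p}4+\alpha s\log t\Bigr).
\end{aligned}
\end{equation}
Since $V'(t)\to0$ as $t\to\infty$, telescoping yields
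\begin{equation}\label{eq:tail}
2\sum_{j>L}w_j=V(L+1)-V(L),\quad L\ge0;\qquad\text{in particular,}\quad 2\sum_{j\ge1}w_j=1 .
\end{equation}

\begin{lemma}\label{l:convex}
The function $W$ is positive, decreasing and convex on $[1,\infty)$. Moreover, $d_k\coloneqq w_{k-1}-2w_k+w_{k+1}\ge0$ for all $k\ge2$.
\end{lemma}

\begin{proof}
For $t\ge1$, dropping a nonnegative multiple of $\log t$, we get
\begin{align*}
\frac4p\,t^{3+p}\,W''(t)&\ge(1+p)(2+p)(1+2p)-3p(1-p)(3+2p)\\
&=2-2p+10p^2+8p^3>0 .
\end{align*}
So $W$ is convex. It is positive and tends to zero, hence it decreases. By \eqref{eq:second},
\begin{equation}\label{eq:wint}
w_k=\frac12\int_{-1}^1\Lambda(u)W(k+u)\,du,\quad k\ge2,
\end{equation}
and therefore $d_k\ge0$ for $k\ge3$.

It remains to consider
\[
2d_2=4-6V(2)+4V(3)-V(4)=f(\alpha)+sf'(\alpha),
\]
where $f(x)=4-6\cdot2^x+4\cdot3^x-4^x$. For $j\ge1$ we have
\[
f^{(j)}(x)=\ell^j\bigl(4q^j3^x-6\cdot2^x-2^j4^x\bigr).
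\]
The function $3^{-x}f'''(x)$ is concave. It is positive at $x=0$ and at $x=1$, because $4q^3>14$ and $12q^3>44$. Thus $f'''>0$ on $[0,1]$. Also $f''(0)=\ell^2(4q^2-10)>0$. It follows that $h=-f'$ is concave and decreasing on $[0,1]$. Finally, $f(1)=0$ and
\[
2h(1)-h(\alpha)\ge2h(1)-h(0)=\ell(32-20q)>0 .
\]
Therefore
\[
f(\alpha)=\int_\alpha^1h(x)\,dx\ge p\,\frac{h(\alpha)+h(1)}2\ge\frac34\,p\,h(\alpha)=-sf'(\alpha).\qedhere
\]
\end{proof}

Let $F_k=\bigl((k-|i-j|)_+\bigr)_{i,j=1}^n$. By Lemmas~\ref{l:convex} and~\ref{l:polya},
\begin{equation}\label{eq:wd}
w_L=\sum_{k>L}(k-L)d_k,\quad L\ge1;\qquad
2\sum_{j>L}w_j=\sum_{k>L+1}(k-L)(k-L-1)d_k,\quad L\ge0 .
\end{equation}
In particular, $w_L\ge0$, and $\sum_{k\ge2}k(k-1)d_k=1$ by \eqref{eq:tail}. Comparing the entries, we obtain
\begin{equation}\label{eq:Tdec}
T=\sum_{k\ge2}d_k\,(k^2I-F_k).
\end{equation}

\begin{lemma}\label{l:beta}
For every integer $L\ge2$,
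\[
\beta_L\coloneqq\sum_{k>L}k(k-L)d_k\ge\Bigl(1+\frac p8\Bigr)L^{-p}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:wd} and \eqref{eq:tail}, $\beta_L=(L+1)w_L+V(L+1)-V(L)$. Since $W$ decreases on $[L-1,L+1]$, Taylor's formula and \eqref{eq:wint} give
\[
V(L+1)-V(L)=V'(L)-\int_0^1(1-u)W(L+u)\,du\ge V'(L)-w_L .
\]
By convexity of $W$, we also have $w_L\ge W(L)/2$. Hence, by \eqref{eq:VW},
\[
\beta_L\ge V'(L)+\frac L2W(L)\ge L^{-p}\Bigl(1+p\Bigl(\frac34\alpha\log L+\frac p4-\frac18\Bigr)\Bigr).
\]
It remains to use $\frac34\log L>\frac14$ and $\alpha+p=1$.
\end{proof}

\begin{proposition}\label{p:short}
For $\alpha\in(0,1)$ and $1\le m<n$ we have $S_m(T)>S_m(\Sigma)$.
\end{proposition}

\begin{proof}
It suffices to fix $m\le n/2$ and to prove the inequality for the indices $m$ and $n-m$.

\emph{The $m$ smallest eigenvalues.}
Write $n=mL+r$, where $0\le r<m$. Then $L\ge2$. Divide $\{1,\dots,n\}$ into $m-r$ intervals of $L$ points and $r$ intervals of $L+1$ points. Their normalized indicators are orthonormal, and $\var(G^H_1+\dots+G^H_L)/L=L^{-p}$. Therefore, by \eqref{eq:kyfan},
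\begin{equation}\label{eq:upper}
S_m(\Sigma)\le(m-r)L^{-p}+r(L+1)^{-p}.
\end{equation}
On the other hand, $0\le F_k\le k^2I$ and $\tr F_k=nk$ by Lemma~\ref{l:polya}. So $\tr(\Pi F_k)\le\min(mk^2,nk)$ for any orthogonal projection $\Pi$ of rank $m$. For integer $k$,
\[
(mk-n)_+=(m-r)(k-L)_++r(k-L-1)_+ .
\]
Thus \eqref{eq:kyfan} and \eqref{eq:Tdec} give
\[
S_m(T)\ge\sum_{k\ge2}d_k\,k\,(mk-n)_+=(m-r)\beta_L+r\beta_{L+1}.
\]
By Lemma~\ref{l:beta}, this strictly exceeds the right-hand side of \eqref{eq:upper}.

\emph{The $m$ largest eigenvalues.}
By \eqref{eq:Tdec} and \eqref{eq:wd},
\[
\lambda_n(T)\le\sum_{k\ge2}k^2d_k=1+2w_1-w_2\le1+2w_1 .
\]
Here $w_1=1-2^{-p}(1+\frac34p\ell)$, while $-\rho_1=1-2^{-p}$. The inequality $2w_1<-\rho_1$ is equivalent to $2^p-1<\frac32\ell p$. The latter holds because $2^p-1\le p$ and $\frac32\ell>1$. Hence $\lambda_n(T)<1-\rho_1$.

Let $e_1,\dots,e_n$ be the standard basis. The quadratic form of $\Sigma$ equals $1-\rho_1$ on each of the orthonormal vectors $(e_{2i-1}-e_{2i})/\sqrt2$, $i=1,\dots,m$. Apply \eqref{eq:kyfan} to the projection onto their orthogonal complement. Since $\tr\Sigma=\tr T=n$, we get
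\[
S_{n-m}(\Sigma)\le n-m(1-\rho_1)<n-m\lambda_n(T)\le S_{n-m}(T).\qedhere
\]
\end{proof}

\subsection{Case $H>1/2$}\label{ss:long}

Fix $\alpha\in(1,2)$ and put
\[
\gamma=\alpha-1\in(0,1),\qquad b=\frac1\alpha+\frac1\gamma>\frac32 .
\]
By \eqref{eq:second},
\begin{equation}\label{eq:rhoint}
\rho_k=\frac{\alpha\gamma}2\int_{k-1}^{k+1}\Lambda(x-k)\,x^{\alpha-2}\,dx>0,\quad k\ge1 .
\end{equation}
Denote by $\langle\cdot\rangle_k$ the mean with respect to the probability density proportional to the integrand in \eqref{eq:rhoint}. Then the logarithmic derivatives $\psi_k=\dot\rho_k/\rho_k$ satisfy
\[
\psi_0=0,\qquad \psi_k=b+\langle\log x\rangle_k,\quad k\ge1 .
\]

\begin{lemma}\label{l:eta}
Put $\eta_k=\log k-\langle\log x\rangle_k$. For $k\ge1$ we have $\langle x\rangle_k\le k$ and $\eta_k\ge0$. For $k\ge2$ we have $\eta_k\le\frac1{4(k^2-1)}$.
\end{lemma}

\begin{proof}
Since $\Lambda$ is even and $x^{\alpha-2}$ decreases, $\langle x\rangle_k\le k$. Jensen's inequality then gives $\eta_k\ge0$. For $k\ge2$ consider
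\[
Z(\theta)=\int_{-1}^1\Lambda(u)(1+u/k)^{-\theta}\,du,\quad\theta\ge0 .
\]
This function is convex, $Z\ge1$ by Jensen's inequality, and $\eta_k=Z'(2-\alpha)/Z(2-\alpha)$. Hence $\eta_k\le Z'(1)$. For $|y|<1$,
\[
-\frac{\log(1+y)}{1+y}=\sum_{j\ge1}h_j(-y)^j,\qquad h_j=1+\frac12+\dots+\frac1j\le\frac{j+1}2 .
\]
Therefore
\[
Z'(1)=\sum_{i\ge1}\frac{2h_{2i}}{(2i+1)(2i+2)}\,k^{-2i}\le\frac14\sum_{i\ge1}k^{-2i}=\frac1{4(k^2-1)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:long}
For $\alpha\in(1,2)$ and $1\le m<n$ we have $\psi_n>0$ and $S_m(\Sigma-\psi_n^{-1}\dot\Sigma)>S_m(\Sigma)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:eta}, for $k\ge2$ we have $\psi_k>0$ and
\[
2\psi_k-\psi_{k-1}-\psi_{k+1}\ge-\log\Bigl(1-\frac1{k^2}\Bigr)-2\eta_k\ge\frac1{k^2}-\frac1{2(k^2-1)}>0 .
\]
Further, $\rho_1=2^\gamma-1$, and $x/(1-e^{-x})\ge1+x/2$ for $x>0$. Hence
\[
2\psi_1=\frac{2\ell}{1-2^{-\gamma}}\ge\frac2\gamma+\ell>b+\ell\ge\psi_2 .
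\]
So the sequence $(\psi_k)_{k\ge0}$ is nonnegative and strictly concave. The matrix $\dot\Sigma$ is the entrywise product of $\Sigma\ne I$ and $(\psi_{|i-j|})$, and the claim follows from Lemma~\ref{l:concave}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:major}]
Put $S(\alpha)=S_m(\Sigma_n(\alpha/2))$. Let $\alpha\in(0,1)$ and $0<\varepsilon<s$. Since $S_m$ is Lipschitz continuous and concave,
\[
S(\alpha+\varepsilon)=S_m(\Sigma+\varepsilon\dot\Sigma)+O(\varepsilon^2)
\ge S(\alpha)+\frac\varepsilon s\bigl(S_m(T)-S_m(\Sigma)\bigr)+O(\varepsilon^2).
\]
By Proposition~\ref{p:short}, $S(\alpha+\varepsilon)>S(\alpha)$ for all small $\varepsilon>0$. Consequently, on any segment inside $(0,1)$ the continuous function $S$ attains its maximum only at the right endpoint. So $S$ strictly increases on $(0,1)$ and, by continuity, on $[0,1]$.

For $\alpha\in(1,2)$, Proposition~\ref{p:long} gives in the same way $S(\alpha-\varepsilon)>S(\alpha)$ for all small $\varepsilon>0$. Hence $S$ strictly decreases on $[1,2]$.
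\end{proof}

\begin{remark}[Unequally spaced observations]\label{rem:irregular}
Theorem~\ref{th:major} does not extend to the correlation matrices of increments over arbitrary partitions. Take the times $0,\,1,\,1+\delta,\,2+\delta$, fix $y\in(0,1)$, and define $H$ by $\delta^H=y$. As $\delta\to0$, we have $H\to0$, and the correlation matrix of the three increments tends to
\[
\begin{pmatrix}
1&-y/2&-(1-y^2)/2\\
-y/2&1&-y/2\\
-(1-y^2)/2&-y/2&1
\end{pmatrix}.
\]
Its eigenvalues are $(3-y^2)/2$ and the roots of $2\lambda^2-(3+y^2)\lambda+1=0$. The largest one equals $11/8$ for $y=1/2$ and $47/32$ for $y=1/4$. So, for a small fixed $\delta$, there are $H<H'<1/2$ such that $S_2$ is smaller at $H'$ than at $H$.
\end{remark}

\section{Concavity of the entropy and of the entropy rate}
\label{sec:3}

The Shannon entropy of fractional Gaussian noise is
\[
\mathbf H(G^H_1,\dots,G^H_n)=\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log\det\Sigma_n(H).
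\]

\begin{theorem}[Concavity of the entropy]\label{th:concave}
For every $n\ge2$, the function $H\mapsto\mathbf H(G^H_1,\dots,G^H_n)$ is strictly concave on $(0,1)$.
\end{theorem}

Again the two sides of $1/2$ require different arguments.

\subsection{Conditional variances for $H\le1/2$}

Here we allow arbitrary times $0=t_0<t_1<\dots<t_n$. Put $X_k=B^H_{t_k}-B^H_{t_{k-1}}$ and $r(k)=\var[X_k\mid X_1,\dots,X_{k-1}]$. The covariance matrices of $(X_1,\dots,X_n)$ and of $(B^H_{t_1},\dots,B^H_{t_n})$ both have determinant $\prod_{k=1}^nr(k)$.

We express $r(k)$ through the maximal energy of a finite set. Such energies go back to Bj\"orck \cite{Bj} and Alexander and Stolarsky \cite{AS}; their dependence on the exponent is studied in \cite{CL}. The link with prediction is an inversion of time. It reflects the projective invariance of fractional Brownian motion, which Molchan \cite{Mo} used in linear problems.

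\begin{proposition}\label{p:energy}
Fix $k\in\{1,\dots,n\}$. Put $x_0=0$ and $x_j=1/(t_k-t_{k-j})$ for $j=1,\dots,k$, and let
\[
M(\alpha)=\max\Bigl\{\sum_{i,j=0}^ka_ia_j|x_i-x_j|^\alpha:\ a_i\ge0,\ \sum_{i=0}^ka_i=1\Bigr\}.
\]
Then $r(k)=1/(2M(\alpha))$ for $\alpha\in(0,1]$. Consequently, $\log r(k)$ and the entropy of $(B^H_{t_1},\dots,B^H_{t_n})$ are concave in $H\in(0,\frac12]$.
\end{proposition}

\begin{proof}
Let $(a_j)$ be a maximizer and $U(x)=\sum_ja_j|x-x_j|^\alpha$. The first-order conditions give $U(x_i)\le M$ for all $i$, with equality if $a_i>0$. Since $\alpha\le1$, the function $U$ is concave between consecutive points of the set $\{x_j:a_j>0\}$. Outside the convex hull of this set, $U$ increases with the distance from it. Hence $U\ge M$ on $\R$, and so $U(x_i)=M$ for all $i$.

For $j=1,\dots,k$ put $s_j=1/x_j$ and $c_j=a_jx_j^\alpha/M$. The equality $U(x_0)=M$ means that $\sum_jc_j=1$. Therefore
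\[
Y=B^H_{t_k}-\sum_{j=1}^kc_jB^H_{t_{k-j}}
\]
differs from $X_k$ by a linear combination of $X_1,\dots,X_{k-1}$. Define
\[
u(t)=|t-t_k|^\alpha-\sum_{j=1}^kc_j|t-t_{k-j}|^\alpha,
\]
so that $\cov(Y,B^H_t-B^H_{t'})=-\frac12(u(t)-u(t'))$. Since $|x_i-x_j|=x_ix_j|s_i-s_j|$, we have
\[
u(t_{k-i})=s_i^\alpha-\frac{U(x_i)-a_0x_i^\alpha}{Mx_i^\alpha}=\frac{a_0}M,\quad i=1,\dots,k,
\qquad u(t_k)=-\frac{1-a_0}M .
\]
Thus $Y$ is independent of $X_1,\dots,X_{k-1}$, and
\[
r(k)=\var Y=\cov(Y,X_k)=\frac1{2M}.
\]
For fixed $(a_j)$ the energy is a nonnegative combination of exponentials in $\alpha$, hence it is log-convex. So is the maximum $M(\alpha)$.
\end{proof}

\subsection{The second derivative for $H>1/2$}

We return to the equally spaced times and to the notation of Subsection~\ref{ss:long}. In addition, put
\[
\rho=\rho_1\in(0,1),\qquad z=1+\rho=2^\gamma,\qquad a=\frac2{\alpha\gamma}>1 .
\]
Then $\dot\rho_1=\ell z$ and $\ddot\rho_1=\ell^2z$. We shall estimate both terms in
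\begin{equation}\label{eq:D2}
\frac{d^2}{d\alpha^2}\log\det\Sigma=\tr(\Sigma^{-1}\ddot\Sigma)-\tr\bigl((\Sigma^{-1}\dot\Sigma)^2\bigr).
\end{equation}
If the sequence $\kappa_k=\ddot\rho_k/\rho_k$ were concave, the first term would be nonpositive by Lemma~\ref{l:concave}(i). The next lemma shows that concavity can be achieved by changing only two terms.

\begin{lemma}\label{l:kappa}
Let $\nu=\max(\kappa_2/2,\kappa_3/3)$. Put $\hat\kappa_k=\nu k$ for $k=0,1,2$ and $\hat\kappa_k=\kappa_k$ for $k\ge3$. Then $(\hat\kappa_k)_{k\ge0}$ is nonnegative and concave, and the numbers $\delta_k=\rho_k(\hat\kappa_k-\kappa_k)$ satisfy
\[
|\delta_1|+|\delta_2|\le\tfrac34z .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rhoint}, $\kappa_k=\langle g(x)\rangle_k$ for $k\ge1$, where $g(x)=a+2b\log x+\log^2x$. On $[1,\infty)$ the function $g$ is positive, increasing and concave. It is also a convex function of $\log x$, so $g(x)\ge g(k)+2y_k(\log x-\log k)$, where $y_k=b+\log k$. Hence Jensen's inequality and Lemma~\ref{l:eta} give $\kappa_k>0$ and
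\begin{equation}\label{eq:kappa}
g(k)-\frac{y_k}{2(k^2-1)}\le\kappa_k\le g(k),\quad k\ge2 .
\end{equation}

\emph{Concavity.}
The function $-g''(x)=2(b-1+\log x)/x^2$ is convex on $[2,\infty)$, since its second derivative is $2\bigl(6(b-1+\log x)-5\bigr)/x^4>0$. For $k\ge3$ we have $y_k>2.59$. Therefore, by \eqref{eq:kappa} and \eqref{eq:second},
\begin{equation}\label{eq:kconc}
2\kappa_k-\kappa_{k-1}-\kappa_{k+1}\ge\frac{2(y_k-1)}{k^2}-\frac{y_k}{k^2-1}\ge\frac{7y_k-16}{8k^2}>0,\quad k\ge3 .
\end{equation}
Next, let $\tau=\log\frac43$. Then $g(4)=g(3)+2\tau y_3+\tau^2$, with $6\tau+\frac14<2$ and $3\tau^2<\frac14$. Also $g(3)=a+2y_3\log3-\log^23\ge2.19y_3-0.21$. So \eqref{eq:kappa} gives
\begin{equation}\label{eq:k34}
4\kappa_3-3\kappa_4\ge g(3)-\bigl(6\tau+\tfrac14\bigr)y_3-3\tau^2\ge0.19y_3-0.46>0 .
\end{equation}
We can now check that $2\hat\kappa_k\ge\hat\kappa_{k-1}+\hat\kappa_{k+1}$. For $k=1$ this is an equality, and for $k=2$ it says that $\kappa_3\le3\nu$. For $k=3$ it follows from \eqref{eq:kconc} if $\nu=\kappa_2/2$, and from \eqref{eq:k34} if $\nu=\kappa_3/3$. For $k\ge4$ it is \eqref{eq:kconc}.

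\emph{Bound for $\delta_1$.}
We have
\[
\gamma g(k)=2(1+\log k)+2(\log k-1)\frac\gamma\alpha+\gamma\log^2k,\qquad \frac\gamma2\le\frac\gamma\alpha\le\gamma .
\]
Hence $\gamma g(2)\le3.4+0.18\gamma$ and $\gamma g(3)\le4.2+1.41\gamma$. By \eqref{eq:kappa} and $\gamma<1$,
\[
0<\nu\le1.7/\gamma+0.17 .
\]
Convexity of $t\mapsto2^t$ gives $\rho/\gamma\le\ell(1+z)/2$. Thus
\[
0<\nu\rho\le0.59(1+z)+0.17(z-1)=0.42+0.76z .
\]
Since $\delta_1=\nu\rho-\ell^2z$, $0.48<\ell^2<0.49$ and $z<2$, we obtain $|\delta_1|\le0.42+0.28z$.

\emph{Bound for $\delta_2$.}
We have $\delta_2=\rho_2\bigl(\frac23\kappa_3-\kappa_2\bigr)_+$ and, by \eqref{eq:kappa},
\begin{align*}
\frac23\kappa_3-\kappa_2
&\le-\frac a3+b\Bigl(\frac43\log3-2\ell+\frac16\Bigr)+\frac23\log^23-\ell^2+\frac\ell6\\
&\le-\frac a3+\frac b4+0.44=\frac{a(6\gamma-5)}{24}+0.44 .
\end{align*}
In the last step we used $b=a(1+2\gamma)/2$. The final fraction is positive only for $\gamma>5/6$, and then $a<4/3$. So it is always less than $1/18$. Therefore $0\le\delta_2\le\rho_2/2\le(z-1)/2$. Altogether,
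\[
|\delta_1|+|\delta_2|\le0.78z-0.08\le0.75z .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:inverse}
For $\alpha\in(1,2)$ and $n\ge2$,
\begin{gather}
2\bigl|(\Sigma^{-1})_{ij}\bigr|\le\frac{2\rho(4-\rho)}{z(1-\rho)(3-2\rho)},\quad i\ne j,\label{eq:entries}\\
\tr\bigl((\Sigma^{-1}\dot\Sigma)^2\bigr)\ge(n-1)\,\frac{2\ell^2z^2}{3(1-\rho)^2}.\label{eq:fisher}
\end{gather}
\end{lemma}

\begin{proof}
Put $\sigma_k=\rho_{k-1}-2\rho_k+\rho_{k+1}$. By \eqref{eq:rhoint}, $\sigma_k\ge0$ for $k\ge2$ (see also \cite{MRS}). To estimate $\sigma_1$, write
\[
\rho_1-\rho_2=\tfrac32(2z-1-z^q)=\tfrac32\rho(1-\rho)J(z),
\]
where $J(z)$ is the second divided difference of $t^q$ at the points $1,z,2$. The third derivative of $t^q$ is negative, so $J(z)\le J(1+)=2-q<4/9$. Hence
\[
\sigma_1\ge\mu\coloneqq(1-\rho)\bigl(1-\tfrac23\rho\bigr)>0 .
\]
By Lemma~\ref{l:polya}, $\Sigma=\sum_{k\ge1}\sigma_kF_k\ge\mu I$. For the unit vectors $v_\pm=(e_i\pm e_j)/\sqrt2$ we therefore have
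\[
\frac1z\le\frac1{v_\pm^\top\Sigma v_\pm}\le v_\pm^\top\Sigma^{-1}v_\pm\le\frac1\mu .
\]
Since $2(\Sigma^{-1})_{ij}=v_+^\top\Sigma^{-1}v_+-v_-^\top\Sigma^{-1}v_-$, its absolute value is at most $1/\mu-1/z$. This is \eqref{eq:entries}.

The bound \eqref{eq:fisher} is a Cram\'er--Rao inequality for the quadratic variation of $G^H$. Let $v_i=e_i-e_{i+1}$ and $Q=\sum_{i=1}^{n-1}v_iv_i^\top$. Then $\tr(\dot\Sigma Q)=-2(n-1)\ell z$. Further, $v_i^\top\Sigma v_i=2(1-\rho)$, and $v_i^\top\Sigma v_j=-\sigma_{|i-j|}$ for $i\ne j$. The numbers $\sigma_k$ are nonnegative with sum $1-\rho$, so
\[
\tr\bigl((\Sigma Q)^2\bigr)=\sum_{i,j}(v_i^\top\Sigma v_j)^2\le6(n-1)(1-\rho)^2 .
\]
The Cauchy--Schwarz inequality for $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ and $\Sigma^{1/2}Q\Sigma^{1/2}$ reads
\[
\bigl(\tr(\dot\Sigma Q)\bigr)^2\le\tr\bigl((\Sigma^{-1}\dot\Sigma)^2\bigr)\,\tr\bigl((\Sigma Q)^2\bigr),
\]
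and \eqref{eq:fisher} follows.
\end{proof}

\begin{proposition}\label{p:D2}
For $\alpha\in(1,2)$ and $n\ge2$,
\[
\frac{d^2}{d\alpha^2}\log\det\Sigma\le-\frac{n-1}{100}\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
Let $K=(\hat\kappa_{|i-j|})$, and let $N_k$ be the matrix with ones at the positions $|i-j|=k$ and zeros elsewhere. Denoting the entrywise product by $\circ$, we have
\[
\ddot\Sigma=\Sigma\circ K-\delta_1N_1-\delta_2N_2 .
\]
By Lemmas~\ref{l:kappa} and~\ref{l:concave}(i), $\tr(\Sigma^{-1}(\Sigma\circ K))\le0$. Each $N_k$ has at most $2(n-1)$ nonzero entries. So Lemma~\ref{l:kappa} and \eqref{eq:entries} give
\[
\tr(\Sigma^{-1}\ddot\Sigma)\le(n-1)\,\frac{3\rho(4-\rho)}{2(1-\rho)(3-2\rho)} .
\]
The identities
\begin{gather*}
(3-2\rho)\bigl(\tfrac75-\rho\bigr)-(1-\rho)(4-\rho)=\bigl(\rho-\tfrac25\bigr)^2+\tfrac1{25},\\
49(1+\rho)^2-240\rho\bigl(\tfrac75-\rho\bigr)=(7-17\rho)^2
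\end{gather*}
show that
\[
\frac{3\rho(4-\rho)}{2(1-\rho)(3-2\rho)}\le\frac{3\rho(\frac75-\rho)}{2(1-\rho)^2}\le\frac{49}{160}\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2 .
\]
Since $49/160<0.31$ and $2\ell^2/3>0.32$, the claim follows from \eqref{eq:D2} and \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:concave}]
Take $t_k=k$ in Proposition~\ref{p:energy}. All terms of the sum $\log\det\Sigma=\sum_k\log r(k)$ are concave in $\alpha\in(0,1]$, and
\[
\log r(2)=\log(1-\rho_1^2)=\alpha\ell+\log(1-2^{\alpha-2})
\]
is strictly concave. By Proposition~\ref{p:D2}, $\log\det\Sigma$ is strictly concave on $[1,2)$ as well. It is smooth on $(0,2)$, so its derivative strictly decreases on the whole interval.
\end{proof}

\begin{remark}
For $H>1/2$ the proof uses the equal spacing of the observations. We do not know whether the entropy is concave on $(1/2,1)$ for arbitrary times.
\end{remark}

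\subsection{Entropy rate}

For $H\in(0,1)$ the entropy rate
\[
\mathbf H_\infty(G^H)=\lim_{n\to\infty}\frac1n\,\mathbf H(G^H_1,\dots,G^H_n)
\]
exists and is finite, see \cite[Section 3]{MMRS}.

\begin{corollary}\label{c:rate}
The entropy rate $\mathbf H_\infty(G^H)$ is concave on $(0,1)$. It strictly increases on $(0,\frac12]$ and strictly decreases on $[\frac12,1)$.
\end{corollary}

\begin{proof}
Concavity is preserved under pointwise limits. By stationarity, $r(k)\le r(2)=1-\rho_1^2$ for $k\ge2$. Hence
\[
\mathbf H_\infty(G^H)\le\mathbf H_\infty(G^{1/2})+\tfrac12\log(1-\rho_1^2),
\]
and $H=1/2$ is the only maximum point. A concave function with a unique maximum point is strictly monotone on each side of it.
\end{proof}

\section{Entropy functionals}
\label{sec:4}

\subsection{Definition and monotonicity of spectral entropy functionals}

\begin{definition}
A function $\Phi\colon(0,\infty)^n\to\R$ is \emph{Schur-concave} if $\lambda'\prec\lambda$ implies $\Phi(\lambda')\ge\Phi(\lambda)$. In this case we call $\Phi(\lambda(\Sigma_n(H)))$ a \emph{spectral entropy functional} of fractional Gaussian noise.
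\end{definition}

Every symmetric concave function is Schur-concave. In particular, each concave function $\varphi\colon(0,\infty)\to\R$ defines the spectral entropy functional
\[
E^\varphi_H(n)=\sum_{i=1}^n\varphi\bigl(\lambda_i(\Sigma_n(H))\bigr).
\]

\begin{theorem}\label{th:functionals}
Let $n\ge2$. Every spectral entropy functional is nondecreasing in $H\in(0,\frac12]$ and nonincreasing in $H\in[\frac12,1)$. For $E^\varphi_H(n)$ with strictly concave $\varphi$, the monotonicity is strict on both intervals.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:major}. Let $H'\ne H$ lie between $H$ and $1/2$. By the same theorem, $\lambda(\Sigma_n(H'))$ is a convex combination of permutations of $\lambda(\Sigma_n(H))$, but is not itself such a permutation. The second claim now follows from the strict concavity of $\lambda\mapsto\sum_i\varphi(\lambda_i)$.
\end{proof}

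We spell out some special cases. Write $G=(G^H_1,\dots,G^H_n)$ and $\lambda_i=\lambda_i(\Sigma_n(H))$. The rate-distortion function of $G$ at total mean square error $D>0$, and the $n$-block capacity of the channel with additive noise $G$ and total input power $P>0$, are
\begin{align*}
R_H(D)&=\min\Bigl\{-\frac12\sum_i\log u_i:\ 0<u_i\le1,\ \sum_i\lambda_iu_i\le D\Bigr\},\\
C_H(P)&=\max\Bigl\{\frac12\sum_i\log\Bigl(1+\frac{P_i}{\lambda_i}\Bigr):\ P_i\ge0,\ \sum_iP_i\le P\Bigr\},
\end{align*}
see \cite[Sections 10.3.3 and 9.5]{CT}.

\begin{corollary}\label{c:examples}
Let $n\ge2$. The following quantities strictly increase on $(0,\frac12]$ and strictly decrease on $[\frac12,1)$:
\begin{enumerate}[(i)]
\item the entropy $\mathbf H(G+\sigma\xi)$ for each $\sigma\ge0$, where $\xi$ is a standard Gaussian vector independent of $G$;
\item the filtering error $\E\,|G-\E[G\mid G+\sigma\xi]|^2$ for each $\sigma>0$;
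\item the R\'enyi entropy of any order $\theta\in(0,\infty]$ of the probability vector $(\lambda_i/n)$, including the von Neumann entropy $-\sum_i\frac{\lambda_i}n\log\frac{\lambda_i}n$ for $\theta=1$;
\item the variance not explained by the first $m$ principal components, $1\le m<n$;
\item the inverse condition number $\lambda_1/\lambda_n$.
\end{enumerate}
Moreover, for all $D,P>0$, the functions $R_H(D)$ and $-C_H(P)$ are nondecreasing in $H\in(0,\frac12]$ and nonincreasing in $H\in[\frac12,1)$.
\end{corollary}

\begin{proof}
For (i) and (ii), apply Theorem~\ref{th:functionals} with $\varphi(x)=\log(x+\sigma^2)$ and $\varphi(x)=\sigma^2x/(x+\sigma^2)$, respectively. For (iii), take $\varphi(x)=x^\theta$ if $\theta<1$, $\varphi(x)=-x\log x$ if $\theta=1$, and $\varphi(x)=-x^\theta$ if $1<\theta<\infty$. The case $\theta=\infty$ and items (iv) and (v) follow directly from Theorem~\ref{th:major}, because $\lambda_1=S_1$, $\lambda_n=n-S_{n-1}$, and the quantity in (iv) is $S_{n-m}$.

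The capacity is symmetric in $\lambda$ and is a maximum of convex functions, so $-C$ is Schur-concave. Finally, let $\lambda'$ be a convex combination of permutations of $\lambda$, and let $\sum_i\lambda'_iu_i\le D$. Then some permutation of $(u_i)$ satisfies the constraint for $\lambda$, with the same value of $-\sum_i\log u_i$. So the minimum for $\lambda$ does not exceed the minimum for $\lambda'$, and $R$ is Schur-concave.
\end{proof}

\begin{remark}
Item (i) with $\sigma=0$ is the monotonicity in $H$ asserted in conjecture (A) of \cite{MMRS}. The values at $H=0,\frac12,1$ and the monotonicity in $n$, which complete that conjecture, were established there. The two alternative functionals of \cite{MMRS} are not defined through the spectrum, so they are not special cases of Theorem~\ref{th:functionals}. The spectral counterpart of the first one is
\[
-\tr\Sigma^2=-n-2\sum_{k=1}^{n-1}(n-k)\rho_k^2 ,
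\]
which corresponds to $\varphi(x)=-x^2$.
\end{remark}

\subsection{Entropy rate for spectral entropy functionals}

\begin{corollary}
For every concave $\varphi\colon(0,\infty)\to\R$ and $H\in(0,1)$, the limit $\lim_{n\to\infty}E^\varphi_H(n)/n$ exists in $[-\infty,\infty)$. It is nondecreasing in $H\in(0,\frac12]$ and nonincreasing in $H\in[\frac12,1)$.
\end{corollary}

\begin{proof}
Let $D$ be the diagonal matrix with $n$ entries $1$ followed by $n'$ entries $-1$. The block-diagonal matrix with blocks $\Sigma_n$ and $\Sigma_{n'}$ equals $\frac12(\Sigma_{n+n'}+D\Sigma_{n+n'}D)$. By concavity of $S_m$, its spectrum is majorized by that of $\Sigma_{n+n'}$. Hence
\[
E^\varphi_H(n+n')\le E^\varphi_H(n)+E^\varphi_H(n'),
\]
and the limit exists by subadditivity. The monotonicity in Theorem~\ref{th:functionals} passes to the limit.
\end{proof}

\appendix

\section{Some results on Toeplitz matrices}

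Both lemmas below are essentially classical. The first is the decomposition behind P\'olya's criterion of positive definiteness. The second combines this decomposition with special cases of Fiedler's inequality \cite{Fi} and of the Bapat--Sunder theorem \cite{BS}. We include proofs for completeness. Recall that $F_k=\bigl((k-|i-j|)_+\bigr)_{i,j=1}^n$; in particular, $F_1=I$.

\subsection{Convex sequences}

\begin{lemma}\label{l:polya}
We have $0\le F_k\le k^2I$ in the sense of quadratic forms, and $\tr F_k=nk$. If a sequence $(c_j)_{j\ge j_0}$ tends to zero and $d_k=c_{k-1}-2c_k+c_{k+1}\ge0$ for $k>j_0$, then
\[
c_j=\sum_{k>j}(k-j)d_k,\quad j\ge j_0 .
\]
\end{lemma}

\begin{proof}
The number $(k-|i-j|)_+$ counts the sets of $k$ consecutive integers that contain both $i$ and $j$. Hence $F_k$ is a Gram matrix. Its entries are nonnegative and its row sums do not exceed $k^2$, so $F_k\le k^2I$. Its diagonal entries equal $k$. For the last claim, sum the identity $c_i-c_{i+1}=\sum_{k>i}d_k$ over $i\ge j$.
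\end{proof}

\subsection{Concave sequences}

\begin{lemma}\label{l:concave}
Let $n\ge2$, and let $A$ be a positive definite $n\times n$ matrix with unit diagonal. Let $(c_k)_{k\ge0}$ be a nonnegative concave sequence with $c_0=0$, and let $A\circ C$ be the entrywise product of $A$ and $C=(c_{|i-j|})$. Then
\begin{enumerate}[(i)]
\item $\tr\bigl(A^{-1}(A\circ C)\bigr)\le0$;
\item if $2c_1>c_2$ and $A\ne I$, then $c_n>0$ and $S_m\bigl(A-c_n^{-1}A\circ C\bigr)>S_m(A)$ for $1\le m<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $\mathbb Z$ into blocks of $k$ consecutive points, choosing one of the $k$ possible shifts uniformly at random. Give the blocks independent symmetric signs. Let $D$ be the diagonal matrix formed by the signs of the points $1,\dots,n$. Then
\[
A_k\coloneqq k^{-1}A\circ F_k=\E[DAD].
\]
By concavity and orthogonal invariance, $S_m(A_k)\ge S_m(A)$. The matrix $A^{-1}DAD$ has positive eigenvalues with product $1$, so its trace is at least $n$. Hence $\tr(A^{-1}A_k)\ge n$.

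An infinite nonnegative concave sequence is nondecreasing. So the numbers
\[
\omega_k=2c_k-c_{k-1}-c_{k+1},\quad1\le k<n,\qquad \omega_n=c_n-c_{n-1}
\]
are nonnegative, and $c_j=\sum_{k=1}^n\omega_k\min(j,k)$ for $0\le j\le n$. Since $\min(j,k)=k-(k-j)_+$, we get
\[
A\circ C=\sum_{k=1}^nk\omega_k(A-A_k),\qquad c_n=\sum_{k=1}^nk\omega_k .
\]
This proves (i). Under the assumptions of (ii) we have $\omega_1>0$. Thus $c_n>0$, and $A-c_n^{-1}A\circ C$ is a convex combination of $A_1,\dots,A_n$ in which $A_1=I$ has positive weight. Since $\tr A=n$ and $A\ne I$, we have $S_m(I)=m>S_m(A)$. Now (ii) follows from the concavity of $S_m$.
\end{proof}

\end{document}
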